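# NASH EQUILIBRIUM LEARNING AT NEARLY THE STATISTICAL RATE FOR CONVEX TWO-SUBNETWORK ZERO-SUM GAMES OBSERVED IN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

This paper determines, up to logarithmic factors, how fast two opposing subnetworks can learn a Nash equilibrium when each sees only the other's strategy, corrupted by white noise of intensity $\sigma$. Costs and constraints are private and merely convex, and strategies lie in balls of dimension at most $d$. The coupling is public, convex-concave and $\Lambda$-Lipschitz. The subnetworks share a clock, and their internal communication and computation are unrestricted. We construct a rule under which, with high probability, the duality gap of the strategies actually played is $\tilde O(\Lambda\sigma\sqrt{d/t})$ at all times $t$. A worst-case lower bound matches this rate up to the logarithms. The rule sends messages by switching between strategies, and it rests on a dichotomy: the subnetworks either solve the game with few messages or find a safe way to signal more strongly. We also show that linear gradient-feedback dynamics with preset gains cannot have worst-case root mean square gap $o(t^{-1/3})$.

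*Keywords:* two-subnetwork zero-sum game, Nash equilibrium learning, noisy observation, last-iterate convergence, lower bound

*Classification:* 91A26, 90C25, 93E35

## 1. INTRODUCTION

In a two-subnetwork zero-sum game, two teams with private costs compete over one payoff function. Teammates exchange messages, whereas opponents only watch each other's strategies. Whatever one team learns about the other must therefore pass through the same variables that are supposed to settle at an equilibrium.

Many algorithms are available when these observations are exact. Saddle-point dynamics on fixed graphs were analyzed in [7], and subgradient methods on switching graphs in [13]. For nonsmooth convex costs with bilinear coupling, Zeng, Dou and Cui [20] obtained an $O(1/t^2)$ rate in continuous time by feeding back the opponent's velocity with a gain proportional to $t$. Related dynamics handle constraints [12], and [9] proved trajectory convergence for differentiable costs. For two players with a noiseless link, [14] found the optimal number of communication rounds among gradient-span methods.

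With noise, one must distinguish a computed output from the strategies being played. Averages of the iterates converge at rate $t^{-1/2}$ [15], and nearly this rate is available for the gradient norm at an output point of a smooth problem [3]. Neither guarantee covers the points at which feedback is collected. For the play itself, results include almost sure convergence [10] and slower polynomial rates such as $\tilde O(t^{-1/7})$ [1]. In matrix games with bandit feedback, [5] proved a $t^{-1/3}$ barrier for uncoupled learning. The closest positive results are [8, 21], which reach the exponent $1/2$ in matrix games where both players see the same actions and payoffs. With private costs and separate noises, there is no such common record.

Actions can also carry messages. This idea goes back to Witsenhausen [19] in control, and encoding information in strategies is discussed for zero-sum games in [4, 22]. Under noise, however, staying near an equilibrium limits the signal power. Perturbations of size $\varepsilon$ carry about $\varepsilon^2$ bits per unit time, and a primal-dual method exchanges about $1/\varepsilon$ vectors. Their direct combination takes time of order $d/\varepsilon^3$, which gives only the exponent $1/3$.

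A noiseless continuous-time rate can be changed by rescaling time, so it does not tell us how fast an equilibrium can be learned. Observation noise removes this freedom. This paper answers the resulting question for the information structure of [20], with bounded strategies, a public Lipschitz coupling, a shared clock, and each subnetwork acting as one decision maker. The contributions are the following.

1. We give a rule whose played strategies have gap $\tilde O(\Lambda\sigma\sqrt{d/t})$ at all times, with high probability (Theorem 4.5). No smoothness, strict convexity or Lipschitz bound is required of the private costs. Up to logarithms, learning an equilibrium is thus no slower than estimating a strategy that never moves, and no rule is faster in the worst case (Theorem 4.8).

2. We consider the task of reaching gap $\varepsilon$ while neither side's worst-case loss ever rises by more than $\varepsilon$. For strategies in balls of radius $R$, its optimal worst-case duration is of order
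$$\frac{\sigma^2\Lambda^2d}{\varepsilon^2}\log\frac{\Lambda R}{\varepsilon}$$
up to absolute constants (Theorems 4.4 and 4.8). This holds at constant success probability, provided $\varepsilon\le\Lambda R/16$ and $d$ is at least of order $\log\log(\Lambda R/\varepsilon)$.

3. We prove a $t^{-1/3}$ barrier, in root mean square, for linear gradient-feedback dynamics with preset gains and arbitrary memory (Proposition 4.10).

Section 2 collects the tools. Section 3 describes the model and the algorithm. Section 4 proves the upper and lower bounds, and Section 5 concludes.

## 2. MATHEMATICAL PRELIMINARY

### 2.1. Notation

The Euclidean norm is $\|\cdot\|$, and $B_r$ is the closed ball of radius $r$ about the origin. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithmic factors. For a proper closed convex function $\varphi$, let $\operatorname{prox}_\varphi(z)=\arg\min_u\{\varphi(u)+\frac12\|u-z\|^2\}$.

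In dimension at most $d$, the ball $B_r$ contains a net of at most $(1+2r/\beta)^d$ points that comes within $\beta$ of every point of the ball. *Rounding in $B_r$ with error $\beta$* means taking a nearest point of a fixed such net.

### 2.2. Convex Analysis

We use the minimax theorem [17] in the following form. On a product of compact convex sets, $\min_x\max_y=\max_y\min_x$ for every real function that is convex and lower semicontinuous in $x$, and concave and upper semicontinuous in $y$.

**Lemma 2.1.** Let $\varphi$ be proper, closed and convex, with $\varphi(0)<\infty$, and let $\rho>0$. There is a vector $e$ such that
$$\min_{B_\rho}\varphi+\rho\|e\|\le\varphi(u)-\langle e,u\rangle\quad\text{for all }u.$$

*Proof.* Let $u^*$ minimize $\varphi$ on $B_\rho$. The domain of $\varphi$ meets the interior of the ball, so the sum rule [16, Theorem 23.8] gives $e\in\partial\varphi(u^*)$ with $-e$ normal to $B_\rho$ at $u^*$. Then $\langle e,u^*\rangle=-\rho\|e\|$, and the claim is the subgradient inequality. □

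### 2.3. Gaussian Noise

A standard Gaussian vector $N$ of dimension at most $d$ satisfies
$$\mathbb P(\|N\|>\sqrt d+r)\le e^{-r^2/2},\qquad r\ge0.\tag{1}$$

We also use Girsanov's theorem [11, Section 3.5]. If $Z$ is a Brownian motion and $h$ is bounded and progressively measurable, then
$$\mathcal E_t(h,Z)=\exp\Big(\int_0^th^\top dZ-\frac12\int_0^t\|h\|^2ds\Big)$$
has mean one. Under the measure with this density, $Z-\int h\,ds$ is a Brownian motion on $[0,t]$.

## 3. PROBLEM FORMULATION AND LEARNING ALGORITHM

### 3.1. Problem Description

Consider two subnetworks $\mathcal G_1$ and $\mathcal G_2$.

- **Strategies.** The agents of $\mathcal G_1$ play a common $x\in\mathbb R^p$, and those of $\mathcal G_2$ play a common $y\in\mathbb R^q$. Put $d=\max\{p,q\}$.

- **Payoff.** $\mathcal G_1$ minimizes and $\mathcal G_2$ maximizes
$$U(x,y)=f(x)+K(x,y)-g(y).$$
The cost $f=\sum_if_i$ is known only to $\mathcal G_1$, and $g=\sum_jg_j$ only to $\mathcal G_2$. Private constraints are represented by the domains $X=\operatorname{dom}f$ and $Y=\operatorname{dom}g$.

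- **Observations.** $\mathcal G_1$ observes only $Z_1$ and $\mathcal G_2$ only $Z_2$, where
$$dZ_1=y(t)\,dt+\sigma\,dW_1,\qquad dZ_2=x(t)\,dt+\sigma\,dW_2.\tag{2}$$
Here $\sigma>0$, and $W_1,W_2$ are independent standard Brownian motions.

**Assumption 3.1.**

(1) The functions $f,g$ are proper, closed and convex, with $X\subset B_R$ and $Y\subset B_R$.

(2) On $B_R\times B_R$, the coupling $K$ is convex in $x$, concave in $y$, and $\Lambda$-Lipschitz in each argument.

(3) Both subnetworks know $K,\Lambda,R,\sigma$ and the time $t$. Within a subnetwork, communication and computation are exact and instantaneous.

The bilinear coupling of [20] is $K(x,y)=y^\top Hx$ with $H=\sum_{i,j}H_{i,j}$, for which one can take $\Lambda=\|H\|R$.

Define the worst-case losses and the duality gap by
$$\Phi(x)=\max_{y\in Y}U(x,y),\qquad\Psi(y)=-\min_{x\in X}U(x,y),\qquad\operatorname{Gap}(x,y)=\Phi(x)+\Psi(y).$$
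The gap is nonnegative and vanishes exactly at Nash equilibria. It dominates $U(x,y^*)-U(x^*,y)$ for every equilibrium $(x^*,y^*)$, which is the gap function of [20] at consensus. We abbreviate $\operatorname{Gap}(t)=\operatorname{Gap}(x(t),y(t))$.

**Definition 3.2.** A *learning rule* specifies, for each $f$, a progressively measurable functional $x(t)\in X$ of $Z_1$, and for each $g$, such a functional $y(t)\in Y$ of $Z_2$. Both may use a shared random seed that is independent of the game and the noise.

From now on we measure strategies in units of $R$, payoffs in units of $\Lambda R$, and time in units of $\sigma^2/R^2$. Thus $R=\Lambda=\sigma=1$, except in the statements of the three theorems and in Remark 4.9.

Exchanging $(x,f,\Phi)$ with $(y,g,\Psi)$ and changing the sign of $K$ preserves the model. We therefore describe most operations for $\mathcal G_1$ only.

### 3.2. Learning Algorithm

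The algorithm is deterministic and runs in stages. A stage has an integer parameter $k\ge1$ and a failure probability $\delta\in(0,\frac12]$. It starts from any $x_0\in X$ and $y_0\in Y$, each known to its owner. Put $\eta=2^{-k}$ and $m=k+3$.

**Definition 3.3.** A *$\Delta$-carrier* of $\mathcal G_1$ is a vector $a$ such that
$$\|a\|\ge\Delta,\qquad x_0+a\in X,\qquad\Phi(x_0+a)\le\Phi(x_0)+13\eta.$$

Since $\Phi$ depends on $g$, finding a long carrier generally requires the opponent's help.

**Messages.** A slot with parameters $(b,\Delta,\delta')$ transmits $b$ bits. Let $A=\sqrt d+\sqrt{2\log(2^b/\delta')}$. The length $\tau$ of the slot is the least multiple of $24b$ that exceeds $64A^2/\Delta^2$. Fix $2^b$ waveforms $c_i:[0,\tau)\to\{-1,1\}$, constant on unit intervals, with
$$\int c_i\,dt=0,\qquad\Big|\int c_ic_j\,dt\Big|\le\frac\tau2\quad(i\ne j).\tag{3}$$

To obtain them, draw $2^b$ random sign sequences of length $12b$. By Hoeffding's inequality, some pair has absolute correlation above $1/2$ with probability at most $4^be^{-3b/2}<1$. Take a draw with no such pair, follow each sign by its negative, and stretch to length $\tau$.

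To send $i$ with a carrier $a$, the sender plays $x_0+\frac12(1+c_i(t))a$. The receiver computes $S_j=\tau^{-1/2}\int c_j\,dZ_2$. It declares *silence* if all $\|S_j\|\le A$, and otherwise decodes an index of largest norm. A subnetwork that is not sending plays its starting strategy.

**Auxiliary game.** Suppose that $\mathcal G_2$ holds an estimate $\hat x\in B_1$ of $x_0$. It can compute
$$\chi(x)=\max_{y\in Y}\{K(x,y)-g(y)\},\qquad\chi^*(v)=\max_{x\in B_1}\{\langle v,x\rangle-\chi(x)\}.$$
Set $F(u)=f(x_0+u)$. Set $J(v)=\chi^*(v)-\langle v,\hat x\rangle$ on $B_1$ and $J=+\infty$ elsewhere. Then $\mathcal G_1$ knows $F$, $\mathcal G_2$ knows $J$, and $F(u)+\langle v,u\rangle-J(v)$ is a game with bilinear coupling.

**Test of $\mathcal G_1$ at level $\Delta$.** Put $\rho=4\Delta$, $\gamma=\eta/\rho$ and $w_1=z_1=0$. For $j=1,\dots,m$, perform the following steps.

(a) Let $F_j=F+\langle w_j,\cdot\rangle$ on $B_\rho$ and $F_j=+\infty$ elsewhere. From $u^0=v^0=0$, run $N=4\rho/\eta$ iterations of
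$$u^n=\operatorname{prox}_{\rho F_j}\big(u^{n-1}-\rho[v^{n-1}]\big),\qquad v^n=\operatorname{prox}_{J/\rho}\big(v^{n-1}+\rho^{-1}[2u^n-u^{n-1}]\big).\tag{4}$$
The bracketed vectors are sent as messages. The first is rounded in $B_1$ with error $\gamma/8$, and the second in $B_{3\rho}$ with error $\eta/8$. Let $u_j$ and $v_j$ be the averages of $u^n$ and $v^n$ over $1\le n\le N$.

(b) $\mathcal G_1$ announces whether $\|u_j\|\ge2\Delta$. If so, the test ends and $u_j$ becomes its new carrier.

(c) $\mathcal G_2$ rounds $v_j+z_j$ in $B_2$ with error $\gamma/3$, sends the result $\tilde v_j$, and sets $z_{j+1}=2(v_j+z_j-\tilde v_j)$.

(d) $\mathcal G_1$ applies Lemma 2.1 to $F+\langle w_j+\tilde v_j,\cdot\rangle$, obtains $e_j$, and sets $w_{j+1}=2e_j$.

If the test never ends in (b), put $\lambda_j=2^{-j}/(1-2^{-m})$, $u^+=\sum_j\lambda_ju_j$ and $v^+=\sum_j\lambda_jv_j$. The test then outputs $x^+=x_0+u^+$ and a point $y^+\in Y$ with
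$$K(x,y^+)-g(y^+)\ge\langle v^+,x\rangle-\chi^*(v^+)\quad\text{for all }x\in B_1.\tag{5}$$
Such a point exists by the minimax theorem, applied to $K(x,y)-g(y)-\langle v^+,x\rangle$ on $B_1\times\{g\le\min g+2\}$. The second factor is compact and contains all best responses.

**Stage $(k,\delta)$.**

1. Both sides play $(x_0,y_0)$ for time $\lceil4\eta^{-2}(\sqrt d+\sqrt{2\log(4/\delta)})^2\rceil$. Each averages its observation, projects onto $B_1$, and rounds with error $\eta/2$. This gives estimates $\hat x$ and $\hat y$.

2. $\mathcal G_1$ looks for $a$ with $\|a\|=\eta$ and $f(x_0+a)\le f(x_0)+\eta$. If it finds one, it uses $a$ to send a message, and otherwise it stays silent. Then $\mathcal G_2$ does likewise. If $\mathcal G_1$ was silent, the outputs are $x^+\in\arg\min f$ and $y^+\in\arg\max\{K(\hat x,\cdot)-g\}$. If only $\mathcal G_2$ was silent, the roles are exchanged.

3. If neither was silent, then for $\Delta=\eta,2\eta,4\eta,\dots,2$ they run the test of $\mathcal G_1$ and the test of $\mathcal G_2$, stopping when a test outputs a pair.

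At level $\Delta=\kappa\eta$, slots use
$$b=\lceil d\log_2(200\kappa)\rceil,\qquad\delta'=\frac{\delta}{300m\kappa^2}.$$
Step 2 uses these values with $\kappa=1$. Every net in a test has at most $(1+192\kappa)^d$ points, so $b$ bits suffice.

All slots are reserved in advance, whether or not they are used. The subnetworks switch to $(x^+,y^+)$ at the end of this fixed timetable.

**Complete rule.** Restrict $f$ to $\{f\le\min f+2\}$ and $g$ to $\{g\le\min g+2\}$. These sets contain all best responses, so $\Phi$ and $\Psi$ are unchanged on them. The gap there is at most $8$. Start from any pair in these sets and run the stages $(k,\delta_k)$, $k=1,2,\dots$, each from the output of the previous one.

**Remark 3.4.** Doubling $\Delta$ doubles the number of messages in a test but roughly quadruples the transmission rate, so the higher levels are cheaper. Iteration (4) is the Chambolle–Pock method [2] with rounded messages, in the spirit of [18]. The message scheme is standard block coding for a Gaussian channel [6]. Steps (c) and (d) use geometric error correction, as in the proof of the open mapping theorem. Here it turns solutions of games restricted to $B_\rho$ into a solution of the whole game.

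## 4. MAIN RESULT

### 4.1. Existence of Solutions and Reliability of Messages

Strategies are bounded, so Girsanov's theorem gives (2) a weak solution, unique in law, for every learning rule. The proposed rule changes strategies only at integer times, and each decision depends on finitely many discrete symbols. It is therefore measurable and defines the trajectory pathwise.

After a decoding error, each side simply follows the symbols it has decoded. Unexpected silence is read as a fixed symbol, and a side with no output keeps its starting strategy. The played strategies remain feasible in all cases.

Call a slot *good* if $\|\tau^{-1/2}\int c_j\,dW\|\le A$ for every $j$, where $W$ is the receiver's noise.

**Lemma 4.1.** A slot is good with probability at least $1-\delta'$. In a good slot, silence is recognized, and every message sent with $\|a\|\ge\Delta$ is decoded correctly.

*Proof.* The first claim follows from (1) and a union bound. By (3), the constant $x_0$ contributes nothing to $S_j$, so silence is recognized. If $i$ is sent, then
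$$\|S_i\|\ge\tfrac12\sqrt\tau\|a\|-A,\qquad\|S_j\|\le\tfrac14\sqrt\tau\|a\|+A\quad(j\ne i).$$
Since $\sqrt\tau\|a\|>8A$, the first bound exceeds both the second bound and $A$. □

### 4.2. Convergence of Algorithm

Define
$$\tilde\Phi(u)=F(u)+\max_{v\in B_1}\{\langle v,u\rangle-J(v)\}.$$
The function $\chi$ is convex and $1$-Lipschitz on $B_1$, so it has a subgradient of norm at most one at every point. Hence $\chi(x)=\max_{v\in B_1}\{\langle v,x\rangle-\chi^*(v)\}$ on $B_1$. Since $\Phi=f+\chi$, the condition $\|\hat x-x_0\|\le\eta$ implies
$$|\tilde\Phi(u)-\Phi(x_0+u)|\le\eta\quad\text{whenever }x_0+u\in X.\tag{6}$$

**Lemma 4.2.** Under Assumption 3.1, if its messages are decoded correctly, step (a) gives
$$\tilde\Phi(u_j)+\langle w_j,u_j\rangle\le\min_{u\in B_\rho}\{F(u)+\langle w_j+v_j,u\rangle\}-J(v_j)+\eta.\tag{7}$$

This estimate is proved in the Appendix. The next lemma is the dichotomy on which the algorithm rests.

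**Lemma 4.3.** Let Assumption 3.1 hold, let $\|\hat x-x_0\|\le\eta$, and suppose that all messages are decoded correctly. The test of $\mathcal G_1$ at level $\Delta$ either gives $\mathcal G_1$ a $2\Delta$-carrier or outputs a pair with $\operatorname{Gap}(x^+,y^+)\le10\eta$.

*Proof.* We first bound the correction terms. Induction in (c) gives $\|z_j\|\le2\gamma/3$ and $\|\tilde v_j-v_j\|\le\gamma$.

Consider an index $j$ at which the test does not end in (b), so that $\|u_j\|<\rho/2$. Replacing $v_j$ by $\tilde v_j$ inside the minimum in (7) costs at most $\rho\gamma=\eta$. Lemma 2.1 then gives, for every $u$,
$$\tilde\Phi(u_j)+\langle w_j,u_j\rangle+\rho\|e_j\|\le F(u)+\langle w_j+\tilde v_j-e_j,u\rangle-J(v_j)+2\eta.\tag{8}$$
Take $u=u_j$ and use $\tilde\Phi(u_j)\ge F(u_j)+\langle v_j,u_j\rangle-J(v_j)$. This yields
$$\rho\|e_j\|\le\langle\tilde v_j-v_j-e_j,u_j\rangle+2\eta\le\frac\rho2(\gamma+\|e_j\|)+2\eta.$$
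Hence $\|e_j\|\le5\gamma$. Every vector $w_j$ that is computed therefore satisfies $\|w_j\|\le10\gamma$.

Suppose that the test ends in (b) at index $j$. Take $u=0$ in (7), and use $F(0)-J(v_j)\le\tilde\Phi(0)$ and $|\langle w_j,u_j\rangle|\le10\eta$. We get $\tilde\Phi(u_j)\le\tilde\Phi(0)+11\eta$. By (6), $u_j$ is a $2\Delta$-carrier.

Otherwise (8) holds for all $j\le m$, and $|\langle w_j,u_j\rangle|\le5\eta$. The updates in (c) and (d) give
$$w_j+\tilde v_j-e_j=v_j+(w_j+z_j)-\tfrac12(w_{j+1}+z_{j+1}).$$
With the weights $\lambda_j$, the correction terms telescope:
$$\sum_j\lambda_j(w_j+\tilde v_j-e_j)=v^++r,\qquad r=-\frac{2^{-m-1}}{1-2^{-m}}(w_{m+1}+z_{m+1}).$$
Since $\gamma\le1/4$ and $2^{-m}=\eta/8$, we have $\|r\|\le11\gamma2^{-m}\le\eta/2$.

Now average (8), using the convexity of $\tilde\Phi$ and $J$ and the inclusion $\operatorname{dom}F\subset B_2$. For every $u$,
$$\tilde\Phi(u^+)\le F(u)+\langle v^+,u\rangle-J(v^+)+8\eta.$$
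For $x=x_0+u\in X$, inequality (5) and $\|\hat x-x_0\|\le\eta$ bound the right side by $U(x,y^+)+9\eta$. By (6), $\Phi(x^+)\le U(x,y^+)+10\eta$. Minimizing over $x$ completes the proof. □

**Theorem 4.4.** Let Assumption 3.1 hold, $0<\varepsilon\le\Lambda R/2$, $0<\delta\le1/2$ and $L=\log_2(\Lambda R/\varepsilon)$. There is a stage of deterministic duration
$$T\le C\,\frac{\sigma^2\Lambda^2}{\varepsilon^2}\,L\Big(d+\log\frac L\delta\Big)$$
such that, from any $(x_0,y_0)\in X\times Y$ and with probability at least $1-\delta$,
$$\operatorname{Gap}(T)\le\varepsilon,\qquad\Phi(x(t))\le\Phi(x_0)+\varepsilon,\quad\Psi(y(t))\le\Psi(y_0)+\varepsilon\quad(0\le t\le T).\tag{9}$$

*Proof.* Call stage $(k,\delta)$ *successful* if all its slots are good and both noise averages in Step 1 have norm at most $\eta/2$. This event depends only on the noise during the stage.

Level $\kappa$ has $2m(32\kappa+2)\le68m\kappa$ slots, and $\kappa$ runs over powers of two. By (1) and Lemma 4.1, the failure probability is at most
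$$\frac\delta2+\frac{2\delta}{300}+\sum_\kappa\frac{68\delta}{300\kappa}<\delta.$$

Since $\Delta\le2$, a slot at level $\kappa$ has length at most $C(d\log(2\kappa)+\log(m/\delta))/(\kappa\eta)^2$. The series $\sum_\kappa\kappa^{-1}\log(2\kappa)$ over powers of two converges. Hence the duration $T(k,\delta)$ satisfies
$$4^kd\le T(k,\delta)\le Ck4^k\big(d+\log(k/\delta)\big),\tag{10}$$
where the lower bound comes from Step 1.

We claim that a successful stage satisfies, throughout its duration,
$$\operatorname{Gap}(x^+,y^+)\le10\eta,\qquad\Phi(x(t))\le\Phi(x_0)+13\eta,\qquad\Psi(y(t))\le\Psi(y_0)+13\eta.\tag{11}$$
On this event both estimates have error at most $\eta$. A vector found in Step 2 is an $\eta$-carrier, because $\Phi-f$ is $1$-Lipschitz.

Suppose that $\mathcal G_1$ finds no such vector. Convexity gives $f(x)>f(x_0)+\|x-x_0\|$ whenever $\|x-x_0\|\ge\eta$. The minimizer $x^+$ of $f$ thus lies within $\eta$ of $x_0$. Considering $\|x-x_0\|<\eta$ and $\|x-x_0\|\ge\eta$ separately, we obtain
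$$U(x^+,y^+)-U(x,y^+)\le f(x^+)-f(x)+\|x^+-x\|\le2\eta.$$
Since $y^+$ is a best response to $\hat x$, also $U(x^+,y)-U(x^+,y^+)\le2\|x^+-\hat x\|\le4\eta$. The gap is therefore at most $6\eta$. The case in which only $\mathcal G_2$ is silent is symmetric.

If neither is silent, Lemmas 4.1 and 4.3 show inductively that both sides hold $\Delta$-carriers on entering level $\Delta$. No $4$-carrier exists, because $X\subset B_1$. Some test must therefore output a pair, and its gap is at most $10\eta$.

Before the final switch, $\mathcal G_1$ plays only $x_0$ or $x_0$ plus a carrier. At the switch, $\Phi(x^+)\le10\eta-\Psi(y^+)\le10\eta+\Phi(x_0)$. The same holds for $\mathcal G_2$, which proves (11).

Finally, take the least $k$ with $13\cdot2^{-k}\le\varepsilon/(\Lambda R)$ and restore the units. □

The stage needs no assumption on the quality of its starting pair. A failure in one stage is therefore repaired by the next successful one.

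**Theorem 4.5.** Let Assumption 3.1 hold, let both subnetworks follow the complete rule, and put $\ell(t)=\log\big(e+R^2t/(\sigma^2d)\big)$.

(i) If $\delta_k=\delta/(2k^2)$ with $0<\delta\le1/2$, then with probability at least $1-\delta$,
$$\operatorname{Gap}(t)\le C\Lambda\sigma\sqrt{\frac{\ell(t)\big(d+\log(\ell(t)/\delta)\big)}{t}}\qquad\text{for all }t>0.\tag{12}$$
Almost surely, this bound holds for all sufficiently large $t$.

(ii) If $\delta_k=4^{-k}$, then $\mathbb E\operatorname{Gap}(t)^2\le C\Lambda^2\sigma^2\ell(t)(d+\ell(t))/t$ for all $t>0$.

*Proof.* Let $t$ lie in stage $k$. If stages $k-1$ and $k$ are successful, (11) gives
$$\operatorname{Gap}(t)\le10\cdot2^{-(k-1)}+26\cdot2^{-k}=46\cdot2^{-k}.$$
For $k=1$ this bound always holds, since the gap is at most $8$.

Summing the upper bound in (10) over the first $k$ stages gives $4^{-k}\le Ck(d+\log(k/\delta_k))/t$. The lower bound gives $t\ge4^{k-1}d$ for $k\ge2$, so $k\le2\ell(t)$.

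Part (i) now follows from $\sum_k\delta_k\le\delta$ and the Borel–Cantelli lemma. For (ii), use
$$\mathbb E\operatorname{Gap}(t)^2\le46^2\,4^{-k}+64\,(4^{-(k-1)}+4^{-k}).\qquad\square$$

An adversary need not follow the rule. For bilinear couplings, the usual device of monitoring regret and switching (compare [4]) protects against this.

**Corollary 4.6.** Let Assumption 3.1 hold with $K=y^\top Hx$, where $\|H\|\le1$ in normalized units. The rule in Theorem 4.5(i) can be modified to have both of the following properties.

- If both sides follow it, (12) holds with probability at least $1-3\delta$.
- Against any nonanticipating opponent playing in $B_1$, a side that follows it has expected regret at most $C\sqrt{n\ell(n)(d+\log(n/\delta))}$ at each integer time $n\ge1$.

*Proof.* The regret of $\mathcal G_1$ is $\max_{x'\in X}\int_0^n[U(x,y)-U(x',y)]\,dt$, where $X$ may be taken to be the restricted domain. Let $\hat r(n)$ be the same expression with $y\,dt$ replaced by $dZ_1$ in the bilinear term. It is observable, and it differs from the regret by at most
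$$D_n=\Big|\int_0^nx^\top H^\top dW_1\Big|+\|W_1(n)\|.$$
We have $\mathbb ED_n\le2\sqrt{dn}$. By (1) and the exponential martingale inequality, with probability at least $1-\delta$,
$$D_n\le\bar D_n:=\sqrt{dn}+2\sqrt{2n\log(6n^2/\delta)}\quad\text{for all }n.$$

Let $\psi$ be the right side of (12). Let $\mathcal G_1$ abandon the rule at the first $n$ with $\hat r(n)>\int_0^n\psi\,dt+\bar D_n$, and let $\mathcal G_2$ act likewise. Instantaneous regret is at most the gap. So when both sides comply, (12) holds and neither switches, with probability at least $1-3\delta$.

After a switch, $\mathcal G_1$ plays $x_{i+1}=\operatorname{prox}_{\beta_if}(x_i-\beta_ih_i)$ on $[i,i+1)$, where $\beta_i=(di)^{-1/2}$ and $h_i=H^\top(Z_1(i)-Z_1(i-1))$. Proximal optimality gives
$$f(x_{i+1})-f(x')+\langle h_i,x_i-x'\rangle\le\frac{\|x_i-x'\|^2-\|x_{i+1}-x'\|^2}{2\beta_i}+\frac{\beta_i}2\|h_i\|^2.$$
Sum from the interval that triggered the switch. Since $f$ varies by at most $2$, in all cases
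$$\hat r(n)\le\int_0^n\psi\,dt+\bar D_n+2+\frac2{\beta_n}+\frac12\sum_{i\le n}\beta_i\|h_i\|^2.$$
The claim follows from $\mathbb E\|h_i\|^2\le4d$. □

### 4.3. Lower Bounds

The following lemma limits what $\mathcal G_2$ can learn from a signal of small energy, even with feedback.

**Lemma 4.7.** Fix a learning rule, $K$, $g$, a time $t$ and $E\ge0$. Let the cost $f_\theta$ and a set $A_\theta$ depend on a random parameter $\theta$, with $\{(y,\theta):y\in A_\theta\}$ measurable. Suppose that every fixed $y\in Y$ belongs to $A_\theta$ with probability at most $\beta$. Then for some value of $\theta$,
$$\mathbb P_\theta\Big(\int_0^t\|x\|^2ds\le E,\ y(t)\in A_\theta\Big)\le\sqrt{\beta e^E}.$$

*Proof.* Let $\mathbb Q_\theta$ be the law obtained by deleting the drift of $Z_2$ in (2). Under it, $Z_2$ is a Brownian motion independent of the seed, so the law of $y(t)$ does not depend on $\theta$. Averaging over $\theta$ gives a value with $\mathbb Q_\theta(y(t)\in A_\theta)\le\beta$.

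Up to time $t$, the density of $\mathbb P_\theta$ with respect to $\mathbb Q_\theta$ is $\mathcal E_t(x,Z_2)$. On the event in question, its square is at most $e^E\mathcal E_t(2x,Z_2)$, which has $\mathbb Q_\theta$-mean $e^E$. The Cauchy–Schwarz inequality finishes the proof. □

**Theorem 4.8.** Let $p=q=d$, $K(x,y)=(\Lambda/R)y^\top x$, and $g=0$ on $Y=B_R$. Every learning rule satisfies the following.

(i) For each $t\ge\sigma^2d/(16R^2)$, there is a cost $f$ satisfying Assumption 3.1 for which
$$\mathbb P\Big(\operatorname{Gap}(t)>\frac{\Lambda\sigma}8\sqrt{\frac dt}\Big)\ge\frac17.$$

(ii) Let $\psi>0$ be deterministic and measurable. Suppose that for every linear cost $f$ on $X=B_R$ with slope of norm at most $\Lambda/2$, the event
$$\Phi(x(s))\le\psi(s)\ \text{ for all }s\le t,\qquad\operatorname{Gap}(t)\le\psi(t)$$
has probability at least $1/2$. Then
$$\int_0^t\psi(s)^2ds\ge\frac{\sigma^2\Lambda^2d}4\log\frac{\Lambda R}{8\psi(t)}.\tag{13}$$

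*Proof.* (i) Put $r=\frac14\sqrt{d/t}\le1$. Let $\theta$ be uniform on $\{\pm r/\sqrt d\}^d$, and let $f_\theta=0$ on $X=\{\theta\}$. The gap is $r-\langle y,\theta\rangle$.

Take $A_\theta=\{y:\langle y,\theta\rangle\ge r/2\}$. Symmetry and Hoeffding's inequality allow
$$\beta=\min\{1/2,e^{-d/8}\}\le2^{-1/2}e^{-d/16}.$$
The energy is $E=tr^2=d/16$. By Lemma 4.7, for some $\theta$ the gap is at most $r/2$ with probability at most $2^{-1/4}<6/7$.

(ii) Let $f_\theta(x)=-\langle\theta,x\rangle$, with $\theta$ uniform on $B_{1/2}$. Then
$$\Phi(x)=\|x\|-\langle\theta,x\rangle\ge\|x\|/2,\qquad\Psi(y)=\|y-\theta\|.$$
On the stated event, the energy is at most $E=4\int_0^t\psi^2ds$, and $\|y(t)-\theta\|\le\psi(t)$. Comparing volumes allows $\beta=(2\psi(t))^d$ in Lemma 4.7. Hence $1/4\le(2\psi(t))^de^E$, which implies (13). □

**Remark 4.9.** Part (i) shows that (12) is optimal up to a factor of order $\sqrt{\ell(t)}$ whenever $d\ge\log(\ell(t)/\delta)$.

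Part (ii) shows that the obstruction persists for linear costs and public constraints. Indeed, (13) forces $\limsup_{t\to\infty}t\psi(t)^2\ge\sigma^2\Lambda^2d/8$ for any bounded $\psi$ that dominates the gap at all times with probability at least $1/2$.

Taking $x_0=0$ and $\psi\equiv\varepsilon$ in (ii) shows that (9) requires
$$T\ge\frac{\sigma^2\Lambda^2d}{4\varepsilon^2}\log\frac{\Lambda R}{8\varepsilon}.$$
Thus Theorem 4.4 is optimal up to an absolute constant when $p=q$, $\varepsilon\le\Lambda R/16$ and $d\ge\log(L/\delta)$.

### 4.4. Comparison with Linear Dynamics

Let $p=q=2$ and $K=y^\top x$. Confine the strategies to $x=\xi a_1$ and $y=\upsilon a_2$, where $a_1,a_2$ are private unit vectors and $|\xi|,|\upsilon|\le1$. Put $s=a_1^\top a_2\in[-1,1]$. Take $g=0$ and $f=c\xi$, where $c=-s\theta$ and $\theta=\pm\frac12$. With $z=(\xi,\upsilon)$, we have $U=s\xi(\upsilon-\theta)$ and
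$$\operatorname{Gap}=|s\xi|-s\theta\xi+|s||\upsilon-\theta|\ge\frac{|s|}2\|z-(0,\theta)\|.\tag{14}$$
These games satisfy Assumption 3.1. We allow linear dynamics to ignore the bounds on $\xi$ and $\upsilon$, and evaluate them by formula (14).

The observed coupling gradients form the process $\zeta=(a_2^\top Z_2,a_1^\top Z_1)$, which satisfies $d\zeta=sz\,dt+dW$. A *linear gradient-feedback rule* has the form
$$z(t)=\alpha_0(t)+c\,\alpha(t)+\int_0^tV(t,\tau)\,d\zeta(\tau).\tag{15}$$
Here $\alpha_0$, $\alpha$ and the matrix kernel $V$ are deterministic, measurable, locally bounded and independent of the game.

This form covers gradient play, optimistic methods and anchored methods with preset steps and batch lengths. After an integration by parts, it also covers the derivative feedback of [20] with one agent per side, driven by the observed gradients.

**Proposition 4.10.** For a rule (15), let $\psi(t)=\sup_{s,\theta}(\mathbb E\operatorname{Gap}(t)^2)^{1/2}$. Then $\limsup_{t\to\infty}t^{1/3}\psi(t)>0$.

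*Proof.* The function $\psi$ is locally bounded. Suppose that $\psi(t)=o(t^{-1/3})$, so that $E(t):=4\int_0^t\psi^2d\tau=o(t^{1/3})$.

Write $V$ also for the Volterra operator with that kernel. Put $\mu_s=(I-sV)^{-1}\alpha$ and $\Gamma=(I-V)^{-1}V$. The mean trajectories for $\theta=\frac12$ and $\theta=-\frac12$ differ by $-s\mu_s$. So (14) gives, for $s\ne0$,
$$\|(0,1)+s\mu_s(t)\|\le4\psi(t)/|s|.\tag{16}$$
In particular, $M(t):=\|\mu_1\|_{L^2(0,t)}=O(\sqrt t)$.

For $s=1$ we have $z(t)-\mathbb Ez(t)=\int_0^t\Gamma(t,\tau)\,dW(\tau)$. Hence $\int_0^t\|\Gamma(t,\tau)\|_F^2\,d\tau\le4\psi(t)^2$, where $\|\cdot\|_F$ is the Frobenius norm. Cauchy–Schwarz and induction on $n$ give
$$\int_0^t\|\Gamma^n\mu_1\|^2d\tau\le M(t)^2\frac{E(t)^n}{n!},\qquad\|(\Gamma^{n+1}\mu_1)(t)\|\le2\psi(t)M(t)\sqrt{\frac{E(t)^n}{n!}}.$$

The identity $I-sV=(I-V)(I-(s-1)\Gamma)$ yields $\mu_s=\sum_{n\ge0}(s-1)^n\Gamma^n\mu_1$. For $|s|\le1$ and $n\ge16eE(t)$, the term of index $n+1$ has norm at most $4\psi(t)M(t)2^{-n}$ at time $t$.

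Truncating this series approximates the second component of $(0,1)+s\mu_s(t)$ within $1/4$ on $[-1,1]$. The approximant is a polynomial $P(s)$ with $P(0)=1$ and degree
$$D=O(E(t)+\log t)=o(t^{1/3}).$$

Put $\beta=t^{-1/3}$. For large $t$, (16) gives $|P(s)|\le1/2$ on $\beta\le|s|\le1$. Apply Chebyshev's extremal inequality to the even part of $P$, regarded as a polynomial in $s^2$ on $[\beta^2,1]$. It gives
$$1=P(0)\le\frac12\Big(\frac{1+\beta}{1-\beta}\Big)^{D/2}.$$
The right side tends to $1/2$, a contradiction. □

**Remark 4.11.** On the same games, Theorem 4.5(ii) gives root mean square gap $O(t^{-1/2}\log t)$. That rule is nonlinear and uses the whole observed strategy. No choice of damping, derivative gain or linear filter in (15) can reproduce its rate.

## 5. CONCLUSION

For bounded convex two-subnetwork zero-sum games with private costs and a public Lipschitz coupling, observed in white noise, the optimal worst-case rate of the played strategies is $\Lambda\sigma\sqrt{d/t}$ up to logarithmic factors. Under the conditions of Remark 4.9, the time needed for safe improvement is determined up to an absolute constant.

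We have not determined whether the logarithm in (12) is necessary. The rule also uses a shared clock and unrestricted resources within each subnetwork, and we make no claim of computational efficiency. A natural next problem is the case in which teammates, too, see each other only through noise.

## APPENDIX. PROOF OF LEMMA 4.2

Let $\mathcal L(u,v)=F_j(u)+\langle v,u\rangle-J(v)$, and fix $u\in\operatorname{dom}F_j$ and $v\in B_1$. We have $\|u^n-u\|\le2\rho$ and $\|v^n-v\|\le2$. The optimality conditions for (4), together with the rounding errors, give
$$F_j(u^n)-F_j(u)\le\big\langle\rho^{-1}(u^{n-1}-u^n)-v^{n-1},\,u^n-u\big\rangle+\eta/4,$$
$$J(v^n)-J(v)\le\big\langle\rho(v^{n-1}-v^n)+2u^n-u^{n-1},\,v^n-v\big\rangle+\eta/4.$$
Add these inequalities and the identity
$$\langle v,u^n\rangle-\langle v^n,u\rangle=\langle v^n,u^n-u\rangle-\langle u^n,v^n-v\rangle.$$
With $\omega^n=(u^n-u)-\rho(v^n-v)$, the result is
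$$\mathcal L(u^n,v)-\mathcal L(u,v^n)\le\frac1\rho\langle\omega^{n-1}-\omega^n,\omega^n\rangle+\frac\eta2\le\frac{\|\omega^{n-1}\|^2-\|\omega^n\|^2}{2\rho}+\frac\eta2.$$
Since $\|\omega^0\|\le2\rho$, averaging over $n$ and using convexity yields
$$\mathcal L(u_j,v)-\mathcal L(u,v_j)\le\frac{2\rho}N+\frac\eta2=\eta.$$
Taking the supremum over $u$ and $v$ gives (7). □
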